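# Above the Noise Floor: A Short Convergence Proof for NuMuon

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers that orthogonalize a momentum buffer are increasingly used to train large language models. Their nonconvex guarantees rest on bounding the distance between the buffer and the true gradient, usually by expanding the buffer over its whole history and estimating three contributions separately. In this work, we show that the expansion is unnecessary. The amount by which the root-mean-square error exceeds a fixed noise floor contracts at every step, up to the movement of the gradient, and this follows from comparing two squares. We obtain a short, self-contained proof of the nuclear-norm stationarity theorem for NuMuon (Dolatabadi et al., 2026) with all of its stated constants. These include a factor of the momentum parameter that the original derivation does not deliver.

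## 1 Introduction

Matrix-aware optimizers have become a practical alternative to coordinatewise methods for training large language models. Muon (Jordan et al., 2024) steps along the polar factor of a moving average of gradients. NuMuon (Dolatabadi et al., 2026) keeps only the leading $k$ singular directions of that average, with the aim of producing compressible weights. Its main theoretical guarantee bounds the average nuclear norm of the gradient for smooth nonconvex objectives.

The substance of such a guarantee is that the moving average suppresses noise while keeping up with a gradient that moves. The shortest argument we know for a bound of the right order is that of Cutkosky and Mehta (2020). It writes the error as an initialization term, a martingale sum and a drift sum, and bounds each one. The NuMuon proof follows Shen et al. (2026) and makes the same separation through an auxiliary noiseless buffer.

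In this paper, we avoid the separation by changing the quantity that is tracked. Let $x_t$ be the *excess of the root-mean-square error over the level that noise alone would sustain*. If $\beta$ is the momentum parameter and the gradient moves by at most $\ell$ per step, then

$$
x_{t+1}\le\beta\,(x_t+\ell).
$$

The noise does not appear in this recursion. Summing it alongside the usual descent inequality proves the theorem.

Our contributions are as follows:

- We replace the analysis of the momentum error by one scalar recursion. It needs no auxiliary buffer, no expansion over past gradients and no tuning parameter.
- We prove the NuMuon bound exactly as stated. The original derivation yields a transient noise term that is larger by a factor $1/\beta$.
- We show that the same bound holds for a buffer initialized at zero, so that both initializations appearing in the NuMuon paper are covered.

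## 2 Background

This section fixes the notation and recalls the two classical inequalities that we use.

**Top-$k$ Directions.** Matrices lie in $\mathbb R^{d_{\rm out}\times d_{\rm in}}$, with inner product $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Fix $1\le k\le q:=\min(d_{\rm out},d_{\rm in})$. Given a singular value decomposition $A=\sum_{i\le q}\sigma_iu_iv_i^\top$ with $\sigma_1\ge\dots\ge\sigma_q\ge0$, put

$$
A_k=\sum_{i\le k}\sigma_iu_iv_i^\top,\qquad P(A)=\sum_{i\le k}u_iv_i^\top,
$$

with ties resolved by any measurable rule. For the Frobenius and nuclear norms, these definitions give

$$
\|P(A)\|_{\rm F}=\sqrt k,\qquad \|A\|_*=\langle A,P(A)\rangle+\|A-A_k\|_*. \tag{1}
$$

The maximum principle of Fan (1951), reproved in Appendix A.1, states that

$$
\langle A,P(B)\rangle\le\langle A,P(A)\rangle\qquad\text{for all }A,B. \tag{2}
$$

**NuMuon Optimizer.** Fix a starting point $W_0$, a stepsize $\gamma>0$ and $\beta\in[0,1)$. Let $G_t$ be a stochastic estimate of $g_t:=\nabla f(W_t)$. The iteration analyzed by Dolatabadi et al. (2026, Appendix A.2) is

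$$
M_0=G_0,\qquad M_{t+1}=\beta M_t+(1-\beta)G_{t+1},\qquad W_{t+1}=W_t-\gamma P(M_t). \tag{3}
$$

The case $k=q$ is Muon.

**Descent Inequality.** If $\nabla f$ is $L$-Lipschitz in the Frobenius norm, integrating it along a segment gives

$$
f(W+\Delta)\le f(W)+\langle\nabla f(W),\Delta\rangle+\tfrac L2\|\Delta\|_{\rm F}^2. \tag{4}
$$

**Root-Mean-Square Norm.** For a random matrix $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|_{\rm F}^2)^{1/2}$. This is the norm of the inner product $\mathbb E\langle X,Y\rangle$, and $\mathbb E\|X\|_{\rm F}\le\|X\|_{L^2}$.

## 3 Our Method

We first locate the work in existing proofs. We then state the recursion that replaces it, deduce the convergence theorem, and discuss initialization.

### 3.1 Motivation

Suppose that the gradient noise has root-mean-square size at most $\bar\nu$, and that the gradient moves by at most $\ell$ per step. Define the *noise floor*

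$$
s:=\bar\nu\sqrt{\frac{1-\beta}{1+\beta}},\qquad\text{so that}\qquad(1-\beta)^2\bar\nu^2=(1-\beta^2)s^2. \tag{5}
$$

This is the familiar stationary standard deviation of an exponential moving average (Roberts, 1959). The standard analysis reaches it through the expansion

$$
M_t-g_t=\beta^t(G_0-g_0)+(1-\beta)\sum_{i=1}^t\beta^{t-i}(G_i-g_i)+\sum_{i=1}^t\beta^{t-i+1}(g_{i-1}-g_i).
$$

One cancels the correlations between all pairs of noise terms, sums one geometric series for the noise and another for the drift, and obtains

$$
\mathbb E\|M_t-g_t\|_{\rm F}\le\beta^t\bar\nu+s+\frac{\beta\ell}{1-\beta}.
$$

A third series is then summed over $t$.

This estimate also falls slightly short of the NuMuon theorem. Its first term sums to at most $\bar\nu/(1-\beta)$, whereas the theorem requires $\beta\bar\nu/(1-\beta)$. The original proof passes to the latter value, which amounts to omitting the term $t=0$. The journal version of the corresponding Muon bound has no such factor $\beta$ (Shen et al., 2026, Theorem 4.1). One could repair the expansion by estimating its first two terms jointly. The argument below gives the factor directly.

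### 3.2 Contraction above the Noise Floor

Fresh noise is orthogonal to the existing error. By (5), at error level $s$ it restores at most the squared error that averaging removes. We therefore measure only the error above $s$. The resulting statement holds for any moving average.

**Proposition 3.1 (Contraction above the Noise Floor).** *Let $G_t,g_t$ be square-integrable random matrices such that*

$$
\mathbb E[G_t\mid G_0,\dots,G_{t-1}]=g_t,\qquad\|G_t-g_t\|_{L^2}\le\bar\nu,\qquad\|g_{t+1}-g_t\|_{L^2}\le\ell.
$$

*Let $M_t$ be the moving average in (3), and put $x_t:=\max\{\|M_t-g_t\|_{L^2}-s,\ 0\}$. Then*

$$
x_0\le\beta\bar\nu,\qquad x_{t+1}\le\beta(x_t+\ell). \tag{6}
$$

*Proof sketch.* After the target moves, the error is at most $s+y$, where $y=x_t+\ell$. By Pythagoras, the next squared error is at most $\beta^2(s+y)^2+(1-\beta^2)s^2\le(s+\beta y)^2$. The details are in Appendix A.2. ∎

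### 3.3 Convergence Analysis

We work under the three assumptions of Dolatabadi et al. (2026, Section 3.3).

**Assumption 1 (Smoothness).** For all $W,W'$, we have $\|\nabla f(W)-\nabla f(W')\|_{\rm F}\le L\|W-W'\|_{\rm F}$.

**Assumption 2 (Gradient Noise).** With batch size $b$, we have $\mathbb E[G_t\mid G_0,\dots,G_{t-1}]=g_t$ and $\mathbb E\|G_t-g_t\|_{\rm F}^2\le\nu^2/b$.

**Assumption 3 (Spectral Tail).** For $0\le t<T$, we have $\mathbb E\|g_t-(g_t)_k\|_*\le\delta_k$.

The conditioning in Assumption 2 spells out the usual meaning of an unbiased fresh minibatch, on which the original proof also relies.

**Theorem 3.2 (Nuclear-Norm Stationarity; stated by Dolatabadi et al., 2026).** *Let $T\ge1$. Under Assumptions 1–3, the iteration (3) satisfies*

$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(W_t)\|_*\le{}&\frac{\mathbb E[f(W_0)-f(W_T)]}{T\gamma}+\frac{Lk\gamma}2+\frac{2\nu\sqrt{k(1-\beta)}}{\sqrt{(1+\beta)b}}\\
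&+\frac{2\beta\nu\sqrt k}{(1-\beta)T\sqrt b}+\frac{2k\gamma\beta L}{1-\beta}+\delta_k.
\end{aligned}\tag{7}
$$

*Proof sketch.* Using $P(M_t)$ in place of $P(g_t)$ reduces the expected inner product with $g_t$ by at most $2\sqrt k(s+x_t)$. Insert this into (4) and sum over $t$. The function values telescope, and adding up (6) bounds $\sum_t x_t$. Appendix A.2 gives the complete argument. ∎

The third term of (7) is the price of the noise floor. The fourth comes from the initial excess $x_0$, and the fifth from the movement of the gradient. Taking $k=q$ and $\delta_k=0$ gives the Muon bound of Shen et al. (2026) with its transient noise term multiplied by $\beta$.

### 3.4 Practical Considerations

**Zero Initialization.** The analysis of Dolatabadi et al. (2026) uses $M_0=G_0$. Their pseudocode starts from an empty buffer, so that its first update gives $M_0=(1-\beta)G_0$. The choice does not affect the guarantee.

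**Proposition 3.3.** *Theorem 3.2 remains true with $M_0=(1-\beta)G_0$.*

*Proof sketch.* Rescaling the buffer does not change its singular directions, so we may analyze $M_t/(1-\beta^{t+1})$. This is the bias correction of Kingma and Ba (2015). The same comparison of squares then applies with a time-dependent floor, as shown in Appendix A.3. ∎

**Exact Singular Vectors.** Like the original theorem, our result concerns exact top-$k$ singular vectors. It does not quantify the error of the block Krylov approximation used in implementations.

## 4 Related Work

Our proof draws on the analysis of normalized updates and on the study of moving averages that track a changing target.

**Normalized and Orthogonalized Updates.** Reducing convergence to a descent inequality and a momentum-error bound is the plan of Cutkosky and Mehta (2020), and we keep it. Kovalev (2025) and Pethick et al. (2025) treat general norms. Kravatskiy et al. (2025) obtain the top-$k$ update from the duals of Ky Fan norms. Our comparison of $P(M_t)$ with $P(g_t)$ is the standard estimate for a linear optimization oracle given an inexact gradient (see Braun et al., 2022).

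**Expanding the Momentum Error.** The three-term expansion in Section 3.1 appears in the proof of Theorem 1 of Cutkosky and Mehta (2020). Its form with an auxiliary buffer is used by Shen et al. (2026) and Dolatabadi et al. (2026), and remains in use in later work (Wu et al., 2026). Proposition 3.1 removes the expansion, the three separate estimates and the three geometric series.

**One-Step Recursions.** Nagashima and Iiduka (2026, Lemma 3.2) apply the triangle inequality to a single momentum update. Their argument is short, but it gives $\bar\nu$ in place of $s$. It thus loses the variance reduction from momentum and does not imply (7).

Closest to our argument, Mokhtari et al. (2020) use the same one-step orthogonality. They track the squared error and separate the drift by Young's inequality with a free parameter. In our setting, a typical choice of that parameter gives, for $e_t=\|M_t-g_t\|_{L^2}$,

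$$
e_{t+1}^2\le\beta e_t^2+\frac{\beta^2\ell^2}{1-\beta}+(1-\beta)^2\bar\nu^2.
$$

This recursion must still be solved and converted back to a first moment, and its noise level $\bar\nu\sqrt{1-\beta}$ exceeds $s$ by a factor $\sqrt{1+\beta}$. The $L^2$ triangle inequality and contraction toward a fixed point have also been used to track drifting minimizers (Wilson et al., 2016). We claim none of these tools as new. Our contribution is to track the excess over $s$, which makes the recursion linear and free of noise and yields the constants in (7).

## 5 Conclusion and Future Work

We proved the NuMuon stationarity bound from the standard descent step and one scalar recursion. Once the noise floor is subtracted, the root-mean-square momentum error obeys the same inequality as the error of noiseless momentum. The argument uses finite second moments in an essential way, and it would be interesting to find an equally short one for heavy-tailed noise.

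## Appendix A: Proofs

### A.1 Fan's Maximum Principle

We include the classical proof of (2). Write $P(B)=XY^\top$, where $X$ and $Y$ each have $k$ orthonormal columns. For the singular vectors of $A$, put $w_i=\frac12(\|X^\top u_i\|^2+\|Y^\top v_i\|^2)$. Then $u_i^\top XY^\top v_i\le w_i$, and Bessel's inequality gives $0\le w_i\le1$ and $\sum_iw_i\le k$. Hence

$$
\langle A,P(B)\rangle\le\sum_i\sigma_iw_i\le k\sigma_k+\sum_i(\sigma_i-\sigma_k)w_i\le\sum_{i\le k}\sigma_i=\langle A,P(A)\rangle.\qquad\blacksquare
$$

### A.2 Convergence Analysis

**Proof of Proposition 3.1.** By (5), $s\ge(1-\beta)\bar\nu$. Since $\|M_0-g_0\|_{L^2}\le\bar\nu$, we get $x_0\le\beta\bar\nu$.

Put $y=x_t+\ell\ge0$. The triangle inequality gives $\|M_t-g_{t+1}\|_{L^2}\le s+y$. In the identity

$$
M_{t+1}-g_{t+1}=\beta(M_t-g_{t+1})+(1-\beta)(G_{t+1}-g_{t+1}),
$$

the first summand is determined by $G_0,\dots,G_t$, and the second has mean zero given these matrices. They are therefore orthogonal in $L^2$. By (5) and $\beta^2\le\beta$,

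$$
\|M_{t+1}-g_{t+1}\|_{L^2}^2\le\beta^2(s+y)^2+(1-\beta^2)s^2=s^2+2\beta^2sy+\beta^2y^2\le(s+\beta y)^2.
$$

Thus $x_{t+1}\le\beta y$. ∎

**Proof of Theorem 3.2.** Each step has Frobenius length $\gamma\sqrt k$. Hence each $W_t$ is bounded, all expectations below are finite, and Proposition 3.1 applies with $\bar\nu=\nu/\sqrt b$ and $\ell=L\gamma\sqrt k$.

By (2), $\langle M_t,P(g_t)-P(M_t)\rangle\le0$. Cauchy–Schwarz and (1) then give

$$
\langle g_t,P(g_t)-P(M_t)\rangle\le\langle g_t-M_t,P(g_t)-P(M_t)\rangle\le2\sqrt k\,\|M_t-g_t\|_{\rm F}. \tag{8}
$$

By (4), $\langle g_t,P(M_t)\rangle\le\big(f(W_t)-f(W_{t+1})\big)/\gamma+Lk\gamma/2$. Add this to (8) and take expectations. Using (1) and Assumption 3, we obtain

$$
\mathbb E\|g_t\|_*\le\frac{\mathbb E[f(W_t)-f(W_{t+1})]}\gamma+\frac{Lk\gamma}2+2\sqrt k\,(s+x_t)+\delta_k. \tag{9}
$$

By (6), the sum $S=\sum_{t<T}x_t$ satisfies $S\le\beta\bar\nu+\beta(S+T\ell)$, that is,

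$$
\frac ST\le\frac{\beta\bar\nu}{(1-\beta)T}+\frac{\beta\ell}{1-\beta}. \tag{10}
$$

Average (9) over $0\le t<T$ and insert (10). Substituting the values of $s$, $\bar\nu$ and $\ell$ gives exactly (7). ∎

### A.3 Zero Initialization

This subsection is not needed for Theorem 3.2.

**Proof of Proposition 3.3.** Keep $\bar\nu$ and $\ell$ as above. Put $c_t=1-\beta^{t+1}$ and $s_t=s\sqrt{1-\beta^{2t+2}}$. Both sequences are nondecreasing, and

$$
c_{t+1}=\beta c_t+1-\beta,\qquad s_{t+1}^2=\beta^2s_t^2+(1-\beta^2)s^2.
$$

We claim that

$$
\|M_t-c_tg_t\|_{L^2}\le s_t+c_t\frac{\beta\ell}{1-\beta}. \tag{11}
$$

For $t=0$, the left side is at most $(1-\beta)\bar\nu=s_0$. Suppose that (11) holds at $t$, and put $y=c_t\ell/(1-\beta)$. Then $\|M_t-c_tg_{t+1}\|_{L^2}\le s_t+y$. The decomposition

$$
M_{t+1}-c_{t+1}g_{t+1}=\beta(M_t-c_tg_{t+1})+(1-\beta)(G_{t+1}-g_{t+1})
$$

is orthogonal as before, so its squared norm is at most

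$$
s_{t+1}^2+2\beta^2s_ty+\beta^2y^2\le(s_{t+1}+\beta y)^2.
$$

Since $c_t\le c_{t+1}$, this proves (11) at $t+1$.

The ratio $r_t=s_t/c_t$ satisfies

$$
r_t^2=s^2\,\frac{1+\beta^{t+1}}{1-\beta^{t+1}}\le s^2\,\frac{1+\beta}{1-\beta}=\bar\nu^2,\qquad\text{and so}\qquad r_t=s_t+\beta^{t+1}r_t\le s+\beta^{t+1}\bar\nu.
$$

Dividing (11) by $c_t$ therefore gives

$$
\|M_t/c_t-g_t\|_{L^2}\le s+\hat x_t,\qquad\hat x_t:=\beta^{t+1}\bar\nu+\frac{\beta\ell}{1-\beta}.
$$

Because $c_t>0$, we still have $\langle M_t/c_t,P(g_t)-P(M_t)\rangle\le0$. The left side of (8) is thus at most $2\sqrt k\,\|M_t/c_t-g_t\|_{\rm F}$, and (9) holds with $\hat x_t$ in place of $x_t$. The sum $\sum_{t<T}\hat x_t$ obeys (10), so (7) follows. ∎
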